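# Power spectrum of eigenlevel sequences with Poisson correlations of finite order: a sharp lower bound and a limit-periodic example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two laws have been proposed for the power spectrum of quantum systems with integrable classical dynamics. The form factor approximation gives $1/(4\sin^2(\omega/2))$, whereas Riser and Kanzieper obtain $1/(2\sin^2(\omega/2))$ from truncated spectra of random diagonal matrices. We ask how much of the second law survives for a stationary spectrum whose correlation functions are Poisson only up to a finite order $k\ge4$. In the limit of long sequences, the first law is always a lower bound. The bound is attained: for every $k\ge 4$ we construct an ergodic spectrum with exactly Poisson correlations up to order $k$, whose level spacings are limit-periodic in mean square and whose power spectrum equals $1/(4\sin^2(\omega/2))$ at almost every frequency. Finally, the almost-everywhere limits of these power spectra as $k\to\infty$ are precisely the measurable functions lying between the two laws. The examples are point processes and are not claimed to be billiard spectra.

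**Contents**

1. Introduction
2. Power spectrum of spectra with Poisson correlations up to fourth order
3. Spectra with limit-periodic spacings
4. Power spectra between the two laws

Appendix A. Proof of Proposition 3.2

## 1. Introduction

After unfolding, the high-lying eigenlevels of a generic classically integrable system are expected to behave like points of a Poisson process [1]. This expectation is tested with statistics of two kinds. Some, like the number variance and the form factor, ignore the order of the levels and involve finitely many correlation functions. Others depend on the order. The power spectrum [2, 3], which treats the level number as a discrete time, belongs to the second kind. We study how far statistics of the first kind constrain it.

**Definition 1.1.** A *$k$-Poisson spectrum* is a stationary simple point process on $\mathbb R$ whose correlation functions satisfy $R_1=\dots=R_k\equiv1$. We write $\mathbb E$ for its expectation and $N(t)$ for the number of levels in $(0,t]$. Angular brackets denote the Palm average, in which a typical level is placed at $\varepsilon_0=0$ and the levels are labelled in increasing order. Under this average the spacings $s_\ell=\varepsilon_\ell-\varepsilon_{\ell-1}$ form a stationary sequence with mean one. ■

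**Definition 1.2.** The power spectrum of $L$ consecutive levels is
$$
S_L(\omega)=\frac1L\Big\langle\Big|\sum_{\ell=1}^L(\varepsilon_\ell-\ell)\,e^{i\omega\ell}\Big|^2\Big\rangle,\qquad 0<\omega\le\pi. \tag{1.1}
$$
This is the power spectrum of a tuned truncated sequence, Definition 2.7 of Ref. [4]. We put $S(\omega)=\lim_{L\to\infty}S_L(\omega)$ where the limit exists. ■

**Remark 1.3.** For $k\ge2$, a $k$-Poisson spectrum has exactly the Poisson two-level form factor and number variance. For large $k$ its spacing distribution is nearly exponential too: the Bonferroni inequalities show that the Palm probability of $s_1>t$ differs from $e^{-t}$ by at most $t^{k-1}/(k-1)!$. ■

Two formulas have been advocated for integrable systems:
$$
S_{1/4}(\omega)=\frac1{4\sin^2(\omega/2)},\qquad S_{1/2}(\omega)=\frac1{2\sin^2(\omega/2)}. \tag{1.2}
$$
The first was derived heuristically from the form factor by Faleiro et al. [5]. Riser and Kanzieper [4], building on Ref. [6], showed that it describes complete spectra of random diagonal matrices, while heavily truncated spectra obey the second. They also found the second law numerically in rectangular and semicircular billiards.

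Their result refutes one particular formula relating the power spectrum to the form factor. It leaves open whether the $1/2$ law follows in some other way from Poisson two-point correlations, or from Poisson correlations of some higher fixed order. Such an extension would be valuable, since the rigorous results of Refs. [7–9] on rectangular billiards and flat tori concern correlation functions of low order. We show that no such extension exists, and we find the best lower bound that does follow.

In Section 2 we prove that for every 4-Poisson spectrum the limit $S$ exists almost everywhere and
$$
S(\omega)\ge\frac14\times\frac1{\sin^2(\omega/2)}. \tag{1.3}
$$
The infrared law of Ref. [4], for frequencies of order $1/L$, also holds for all such spectra (Theorem 2.2).

Section 3 contains the main result, Theorem 3.6. For every $k\ge4$ there is an ergodic $k$-Poisson spectrum for which (1.3) is an equality almost everywhere. Its spacings are $s_\ell=F(\iota+\ell)$, where $F$ is a fixed square-integrable function on the dyadic integers and the phase $\iota$ is the only random quantity. This spectrum is uncorrelated up to order $k$ as a set of energies, and almost periodic as a sequence of spacings.

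In Section 4 we let $k\to\infty$ after $L\to\infty$. The possible almost-everywhere limits are exactly the measurable functions between $S_{1/4}$ and $S_{1/2}$ (Theorem 4.1). The two competing laws are thus the two envelopes.

Appendix A proves the statement about $k$-wise independent words on which both constructions rest.

*Earlier work.*—It is well known that finitely many correlation functions do not determine a point process [10]. For example, $\sqrt n$ modulo one has Poisson pair correlation and a non-exponential gap distribution [11]. Flaminio [12] constructed $k$-wise independent processes of zero entropy. Closest to our construction are the random walks of Benjamini, Kozma and Romik [13], which have $k$-wise independent steps and are locked to a residue class along a sequence of times. We use such locking as well. The new difficulty is to prescribe almost *all* spacings as functions of the level number while keeping the correlation functions exact. That a flow and its cross-section may have different spectral types is familiar from Kakutani equivalence [14], but we know of no earlier example combining exactly Poisson correlations with spacings of pure point spectrum.

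## 2. Power spectrum of spectra with Poisson correlations up to fourth order

### 2.1. Fluctuations of spacings

We use standard facts of Palm theory [15, Ch. 13]. The Palm measure is invariant under the shift to the next level, and it is ergodic if and only if the process is. By the inversion formula, the stationary process is recovered by choosing a gap with length bias and placing the origin uniformly in it.

When $\langle s_1^2\rangle<\infty$, write
$$
c_\ell=\langle s_0s_\ell\rangle-1=\int_{-\pi}^{\pi}e^{i\ell\theta}d\mu(\theta),\qquad d\mu=f(\theta)\frac{d\theta}{2\pi}+d\mu_{\rm sing}. \tag{2.1}
$$
Here $\mu$ is an even positive measure on the circle and $\mu_{\rm sing}$ is its singular part. We also put $D_L(\theta)=\sum_{\ell=1}^Le^{i\ell\theta}$, and denote the Fejér kernel by $\mathcal F_L=|D_L|^2/L$.

**Lemma 2.1.** *Every 4-Poisson spectrum has the following properties.*

*(i) $\langle s_1^2\rangle\le10$, and $\langle(s_1-t)_+^2\rangle\le8/t$ for $t\ge1$.*

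*(ii) For $|z|<1$,*
$$
\mathcal G(z):=c_0+2\sum_{\ell\ge1}c_\ell z^\ell=1+2\int_0^\infty\big(\mathbb E z^{N(t)}-e^{-t(1-z)}\big)\,dt. \tag{2.2}
$$

*(iii) $\operatorname{var}[\varepsilon_L]/L\to1$ as $L\to\infty$.*

*Proof.* (i) The first four moments of $N(t)$ are Poisson, so $\mathbb E(N(t)-t)^4=3t^2+t$. Hence $\mathbb P(N(t)=0)\le4/t^2$ for $t\ge1$. By the inversion formula this probability equals $\langle(s_1-t)_+\rangle$. Integration gives both bounds.

(ii) The inversion formula also gives
$$
\int_0^\infty\mathbb E z^{N(t)}dt=\tfrac12\langle s_0^2\rangle+\sum_{\ell\ge1}\langle s_0s_\ell\rangle z^\ell,
$$
which rearranges to (2.2). This identity is used for the ${\rm Sine}_\beta$ process in Ref. [16].

(iii) Let $0<\lambda<1$. Expand $e^{-\lambda N}$ about $N=t$ to third order. For $N\ge0$ the remainder satisfies
$$
0\le\frac{\lambda^4(N-t)^4}{6}\int_0^1(1-u)^3e^{-\lambda((1-u)t+uN)}du\le(N-t)^4\min(\lambda^4,t^{-4}).
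$$
The Taylor polynomial has the same mean for our spectrum as for the Poisson process. Therefore
$$
|\mathcal G(e^{-\lambda})-1|\le2\int_0^\infty(3t^2+t)\min(\lambda^4,t^{-4})\,dt=O(\lambda).
$$

The function $\operatorname{Re}\mathcal G$ is the Poisson integral of $\mu$. Loomis's theorem [17] states that if the Poisson integral of a positive measure has a finite radial limit at a point, then the symmetric derivative of the measure exists there and equals this limit. Thus $\mu([-\delta,\delta])\sim\delta/\pi$ as $\delta\to0$.

Consequently, the even measures $\mu_L=L\mu(\cdot/L)$ converge vaguely to $dy/2\pi$ and satisfy $\mu_L([-y,y])\le Cy$. We obtain
$$
\frac{\operatorname{var}[\varepsilon_L]}L=\int_{|y|\le\pi L}\frac{\sin^2(y/2)}{L^2\sin^2(y/2L)}\,d\mu_L(y)\longrightarrow\int_{\mathbb R}\frac{\sin^2(y/2)}{(y/2)^2}\frac{dy}{2\pi}=1,
$$
the tails being uniformly small because the integrand is at most $\pi^2/y^2$. □

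### 2.2. The lower bound

**Theorem 2.2.** *For every 4-Poisson spectrum, $\liminf_{L\to\infty}S_L(\omega)\ge S_{1/4}(\omega)$ at every $\omega\in(0,\pi]$, and*
$$
S(\omega)=\frac{1+f(\omega)}{4\sin^2(\omega/2)}\quad\text{for almost every }\omega. \tag{2.3}
$$
*Moreover, for each fixed $\Omega>0$,*
$$
\lim_{L\to\infty}\omega^2S_L(\omega)\big|_{\omega=\Omega/L}=2\Big(1-\frac{\sin\Omega}\Omega\Big). \tag{2.4}
$$

*Proof.* Summation by parts in (1.1) gives
$$
4\sin^2(\omega/2)\,S_L(\omega)=\frac1L\int\big|D_L(\omega+\theta)-e^{i\omega(L+1)}D_L(\theta)\big|^2d\mu(\theta).
$$
On $|\theta|\le\omega/2$ the sum $D_L(\omega+\theta)$ is bounded independently of $L$. On the rest of the circle the same is true of $D_L(\theta)$. Put $I_L(\omega)=\int\mathcal F_L(\omega+\theta)\,d\mu(\theta)$ and apply the triangle inequality on each of the two arcs:
$$
4\sin^2(\omega/2)\,S_L(\omega)=\big(I_L(0)^{1/2}+o(1)\big)^2+\big(I_L(\omega)^{1/2}+o(1)\big)^2. \tag{2.5}
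$$
The errors are uniform for $\omega$ bounded away from zero.

By Lemma 2.1(iii), $I_L(0)\to1$, which proves the lower bound. The Fejér means of a finite measure converge almost everywhere to the density of its absolutely continuous part [18, Ch. III]. This proves (2.3).

Finally, Lemma 2.1(iii) and stationarity of the spacings show that $\operatorname{cov}[\varepsilon_{\lfloor uL\rfloor},\varepsilon_{\lfloor vL\rfloor}]/L\to\min(u,v)$ boundedly on $[0,1]^2$. The limit in (2.4) is therefore
$$
\Omega^2\int_0^1\!\!\int_0^1\min(u,v)\,e^{i\Omega(u-v)}du\,dv=2\Big(1-\frac{\sin\Omega}{\Omega}\Big).\qquad\square
$$

**Remark 2.3.** The two terms in (2.5) come from the total length of the sequence and from the individual spacings. For the Poisson process each contributes one. In a complete spectrum of a random diagonal matrix the total length is pinned, and the first term is lost. In the example below it is the second term that disappears. ■

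## 3. Spectra with limit-periodic spacings

### 3.1. Words with $k$-wise independent letters

We shall cut the energy axis into cells and record the content of each cell by a letter. The weight of a letter will count the levels in the cell.

Let $A$ be a finite alphabet with a strictly positive probability law $p$ and a weight $n:A\to\{0,1,\dots,M\}$. Assume that exactly one letter, the *blank*, has weight zero, and that some letter has weight one. Let $A_+$ be the set of non-blank letters and $p_+$ the conditional law on it. The weight $n(y)$ of a word $y$ is the sum of the weights of its letters.

Let $\Sigma=\{(a,i):a\in A_+,\ 1\le i\le n(a)\}$ be the set of *symbols*. The *expansion* $\hat y$ of a word $y$ is obtained by replacing each letter $a$ with $(a,1),\dots,(a,n(a))$. Thus position in $y$ measures energy, and position in $\hat y$ measures the level number. For $x\in\Sigma^{\mathbb N}$ put
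$$
\operatorname{dist}(y,x)=\#\{i\le n(y):\hat y_i\ne x_i\}.
$$

Let $(X_i)_{i\in\mathbb Z}$ be the stationary Markov chain on $\Sigma$ that moves from $(a,i)$ to $(a,i+1)$ if $i<n(a)$, and from $(a,n(a))$ to $(b,1)$ with probability $p_+(b)$. It describes the expansion of independent letters. It is irreducible, and it is aperiodic because some letter has weight one.

**Definition 3.1.** A random sequence $x\in\Sigma^{\mathbb N}$ is an *$m$-template* if each piece $(x_{bm+1},\dots,x_{bm+m})$, $b\ge0$, has the law of $(X_1,\dots,X_m)$. The pieces may depend on one another arbitrarily. In particular, they may all be equal. ■

**Proposition 3.2.** *Fix $k\ge2$ and $(A,p,n)$. There are arbitrarily large powers of two $r$ for which the following holds, with $m=r^2$ and $T=r^8$. For each integer $1\le\Lambda\le r^3$ there are probability laws $\nu_x$ on $A^T$, indexed by $x\in\Sigma^{\mathbb N}$ and depending on finitely many symbols of $x$, such that:*

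*(i) under $\nu_x$, any $k$ letters are independent with law $p$;*

*(ii) the support of $\nu_x$ is exactly $\{y:\Lambda\mid n(y)\}$;*

*(iii) $\nu_x\ge(\Phi_x)_*\nu^\circ$, where $\Phi_x:A^T\to A^T$ preserves weight, and $\nu^\circ$ is a positive measure of mass $1-O(1/T)$ that does not depend on $x$;*

*(iv) if $x$ is an $m$-template and $Y$ has conditional law $\nu_x$, then $\mathbb E\operatorname{dist}(Y,x)=o(T)$ as $r\to\infty$, uniformly in $\Lambda$ and in the template.*

The proof is in Appendix A. Its idea is that random blanks blur the positions of the other letters. As a result, the joint law of any $k$ letters depends, to very high accuracy, only on a statistic of the non-blank letters that carries $o(T)$ bits. Fixing this statistic leaves enough freedom to follow the template.

### 3.2. Spectral cells and their refinement

Fix $k\ge4$.

**Definition 3.3.** Let $H\ge1$ and $q\in\mathbb N$. A *cell law of type $(H,q)$* is the law $Q$ of a random set $\{t_1<\dots<t_N\}\subset[0,H)$ such that:

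- $R_1=\dots=R_k\equiv1$ on $[0,H)$;
- $N$ is bounded and is always a multiple of $q$;
- the values $N=0$ and $N=q$ both have positive probability.

Its *defect* relative to a real sequence $\sigma$ is
$$
\delta(Q,\sigma)=\frac1H\,\mathbb E_Q\Big[\mathbf 1_{N>0}+\sum_{1\le\ell<N}\min\big(1,|t_{\ell+1}-t_\ell-\sigma_\ell|\big)\Big].\quad■
$$

**Lemma 3.4.** *For $H\ge1$ and all large $M$ there is a cell law of type $(H,1)$ with $N\le M$. These laws can be chosen to converge in total variation, as $M\to\infty$, to the Poisson process on $[0,H)$.*

*Proof.* Remove from the Poisson law with mean $H$ all masses above $M$. Adjust the masses at $0,\dots,k$ to restore the moments of orders $0,\dots,k$. The adjustments solve a fixed Vandermonde system whose right side tends to zero, so the masses remain positive for large $M$. Draw $N$ from the resulting law and take $N$ independent uniform points. Then $R_j=\mathbb E[N(N-1)\cdots(N-j+1)]/H^j=1$ for $j\le k$. □

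*Coding.*—Let $Q$ have type $(H,q)$. Assign two configurations the same letter if they have equally many points and, for each $\ell$, their $\ell$-th points lie in the same interval $[i/H,(i+1)/H)$. Discard letters of probability zero, and put $n(a)=N/q$. The resulting alphabet satisfies the assumptions of Section 3.1.

Fix a representative configuration for each letter. Let $g(a,i)\in[0,H]^q$ list the spacings that follow the points of ranks $(i-1)q+1,\dots,iq$ in the representative of $a$. The missing spacing after the last point is set to one. Apart from this entry, $g$ gives the spacings of every configuration with letter $a$ to within $2/H$.

*Gluing.*—Given a random word $Y\in A^T$, fill $T$ adjacent cells, conditionally independently, according to the laws $Q(\cdot\mid Y_t)$. If any $k$ letters of $Y$ are independent with law $p$, then any $k$ cells are independent with law $Q$. Since $j\le k$ points occupy at most $k$ cells, the union has $R_1=\dots=R_k\equiv1$ on $[0,HT)$.

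**Lemma 3.5.** *Let $Q$ have type $(H,q)$. There are powers of two $T,m\ge2$, a cell law $Q'$ of type $(HT,qm)$, and a sequence $\sigma'$ of period $qm$, such that each of the $T$ subcells of $Q'$ has law $Q$ and*
$$
\delta(Q',\sigma')\le4/H.
$$
*Moreover, $\delta(Q',\sigma)\le\delta(Q,\sigma)$ for every sequence $\sigma$ of period $q$.*

*Proof.* Apply Proposition 3.2 with $\Lambda=m$ to the template that repeats $(X_1,\dots,X_m)$ periodically. For large $r$, part (iv) provides a deterministic $m$-periodic $x$ with $\mathbb E_{\nu_x}\operatorname{dist}(Y,x)\le T/q$. Let $Q'$ be obtained by gluing along $Y\sim\nu_x$. By parts (i) and (ii), it has type $(HT,qm)$. Let $\sigma'$ be the concatenation of $g(x_1),g(x_2),\dots$.

The points that are last in their subcell contribute at most $1/H$ to the defect. The points belonging to symbols with $\hat Y_i\ne x_i$ contribute at most $q\,\mathbb E\operatorname{dist}(Y,x)/(HT)\le1/H$. Every other point has error at most $2/H$. Since the mean number of points is $HT$, this gives the bound $4/H$.

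For the last claim, note that the rank of a point in the large cell is congruent modulo $q$ to its rank in its subcell. □

### 3.3. Attainment of the lower bound

Let $\mathbb Z_2$ denote the group of dyadic integers, with Haar probability measure.

**Theorem 3.6.** *For every $k\ge4$ there are an ergodic $k$-Poisson spectrum and a function $F\in L^2(\mathbb Z_2)$ such that, under the Palm measure,*
$$
s_\ell=F(\iota+\ell),\qquad \ell\in\mathbb Z, \tag{3.1}
$$
*where $\iota$ is Haar distributed. The power spectrum of this spectrum is*
$$
S(\omega)=\frac1{4\sin^2(\omega/2)}\quad\text{for almost every }\omega\in(0,\pi]. \tag{3.2}
$$

*Proof.* Start with a law $Q_0$ from Lemma 3.4 and iterate Lemma 3.5. This gives laws $Q_j$ of types $(H_j,q_j)$, where $H_j\to\infty$ and the $q_j$ are increasing powers of two. It also gives $q_j$-periodic sequences $\sigma^{(j)}$ with
$$
\delta(Q_{j'},\sigma^{(j)})\le4/H_{j-1}\qquad(j'\ge j\ge1). \tag{3.3}
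$$

(i) *The limiting spectrum.* Let $\xi_j$ have law $Q_j$, and let $V_j$ be an independent uniform point of $[0,H_j)$. The subcell of $\xi_{j+1}$ containing $V_{j+1}$, together with the position of $V_{j+1}$ in it, has the law of $(\xi_j,V_j)$. By Kolmogorov's extension theorem, all these pairs can be realised consistently on one probability space.

The sets $\xi_j-V_j$ then increase, and the intervals $[-V_j,H_j-V_j)$ exhaust $\mathbb R$ almost surely. Their union $\xi=\bigcup_j(\xi_j-V_j)$ is therefore a locally finite set. For $l\le k$, the $l$-point correlation function of $\xi_j-V_j$ is the probability that all its arguments lie in $[-V_j,H_j-V_j)$. By monotone convergence, $\xi$ has $R_1=\dots=R_k\equiv1$.

(ii) *Marks.* The ranks of a given level in $\xi_j$ and $\xi_{j+1}$ agree modulo $q_j$. They therefore converge in $\mathbb Z_2$, and we call the limit the mark of the level. Marks of consecutive levels differ by one.

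Translating $V_j$ by $u$ changes its law by at most $|u|/H_j$ in total variation. Restrict $\xi$ to a bounded window, reduce the marks modulo a fixed power of two, and let $j\to\infty$. It follows that the marked process is stationary. In particular, $\xi$ is a $k$-Poisson spectrum.

(iii) *Spacings.* Under the Palm measure let $\iota$ be the mark of $\varepsilon_0$. Its law is invariant under addition of one, so it is Haar measure.

A Palm average is the expected sum over the levels in $[0,1]$. Given $\xi_{j'}$, each point of $\xi_{j'}-V_{j'}$ falls in that interval with probability at most $1/H_{j'}$. Letting $j'\to\infty$ and using (3.3), we find
$$
\big\langle\min\big(1,|s_1-\sigma^{(j)}_\iota|\big)\big\rangle\le4/H_{j-1},
$$
where the subscript $\iota$ is read modulo $q_j$. Thus $s_1$ is a limit in probability of functions of $\iota$, and so is itself a function of $\iota$. Shift invariance gives (3.1), and Lemma 2.1(i) gives $F\in L^2$. Addition of one is ergodic on $\mathbb Z_2$, so the spectrum is ergodic.

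(iv) *Power spectrum.* Expanding $F$ in characters of $\mathbb Z_2$ shows that $\mu$ is carried by the countable set of frequencies $2\pi a/2^b$, with $a$ and $b$ integers. Hence $f=0$ almost everywhere, and (2.3) becomes (3.2). □

**Remark 3.7.** By the ergodic theorem, almost every $\iota$ gives a single deterministic sequence of levels with the same properties. Its correlation functions up to order $k$, computed by energy averaging, are Poisson. Its power spectrum, averaged over the starting level before letting $L\to\infty$, obeys (3.2). It also obeys the infrared law (2.4). ■

## 4. Power spectra between the two laws

**Theorem 4.1.** *For a measurable function $S_*$ on $(0,\pi]$, the following are equivalent.*

*(a) One can choose a $k$-Poisson spectrum for each $k\ge4$ so that their power spectra $S^{(k)}$ converge to $S_*$ almost everywhere as $k\to\infty$.*

*(b) $S_{1/4}\le S_*\le S_{1/2}$ almost everywhere.*

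Put $\varphi=4\sin^2(\omega/2)S_*-1$, extended evenly. By (2.3), statement (a) says that $f^{(k)}\to\varphi$ almost everywhere. Statement (b) says that $0\le\varphi\le1$.

### 4.1. The upper envelope

*Proof that (a) implies (b).* Clearly $\varphi\ge0$. By the method of moments, $N(t)$ converges in law to a Poisson variable as $k\to\infty$. For $0<z<1$ and $t\ge1$, the fourth moment gives $\mathbb E z^{N(t)}\le z^{t/2}+64/t^2$. Dominated convergence in (2.2) then shows that $\mathcal G^{(k)}\to1$ on $(0,1)$.

The coefficients $c_\ell^{(k)}$ are uniformly bounded, so $c_\ell^{(k)}\to\delta_{\ell0}$. Thus $\mu^{(k)}\to d\theta/2\pi$ weakly. By Fatou's lemma, every interval $I$ satisfies
$$
\int_I\varphi\le\liminf_k2\pi\mu^{(k)}(I)=|I|.
$$
Hence $\varphi\le1$ almost everywhere. □

### 4.2. Approximation of a prescribed power spectrum

*Proof that (b) implies (a).* Fix $k\ge4$. We construct $k$-Poisson spectra with $f$ arbitrarily close to $\varphi$ in measure. This suffices: arrange $|f^{(k)}-\varphi|\le2^{-k}$ outside a set of measure $2^{-k}$, and apply the Borel–Cantelli lemma.

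For jointly stationary square-integrable sequences $u$ and $u'$, let $f_u$ and $f_{u'}$ be the densities of the absolutely continuous parts of their covariance spectra. Then
$$
\int\big(\sqrt{f_u}-\sqrt{f_{u'}}\big)^2\frac{d\theta}{2\pi}\le\mathbb E(u_0-u_0')^2. \tag{4.1}
$$
Indeed, apply the triangle inequality to the spectral projections on a short arc and let the arc shrink. This gives $|\sqrt{f_u}-\sqrt{f_{u'}}|\le\sqrt{f_{u-u'}}$ almost everywhere.

(i) *The alphabet.* Take $Q$ from Lemma 3.4 and code it as in Section 3.2. Now $q=1$, so every level carries its own symbol. Consider a 4-Poisson spectrum made of cells of law $Q$ on a stationary grid, and let $\mathsf y_0$ be the symbol of $\varepsilon_0$.

The Palm probability that $\varepsilon_0$ is last in its cell is at most $1/H$. On that event use $(s_1-1)^2\le1+2t^2+2(s_1-t)_+^2$ with $t=H^{1/3}$. Lemma 2.1(i) gives
$$
\big\langle(s_1-g(\mathsf y_0))^2\big\rangle\le\frac4{H^2}+\frac{1+2t^2}H+\frac{16}t=O(H^{-1/3}), \tag{4.2}
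$$
with an absolute constant.

Suppose for the moment that the cells are independent. The symbols then form the chain $X$, and
$$
|\mathbb E z^{N(t)}|\le|\mathbb E_Qz^N|^{t/H-2}\qquad(t>2H,\ |z|\le1).
$$
For $\theta\neq0$ we have $|\mathbb E_Qe^{i\theta N}|<1$, so we may let $z\to e^{i\theta}$ in (2.2). The real part of the result is $f(\theta)$ almost everywhere, by Fatou's radial limit theorem. As $M\to\infty$, $|\mathbb E_Qe^{i\theta N}|\to e^{-H(1-\cos\theta)}<1$. Dominated convergence therefore gives $f\to1$ almost everywhere.

Let $f_X$ be the spectral density of the sequence $g(X_i)$. It is continuous, since the covariances decay exponentially. By (4.1) and (4.2), choosing first $H$ and then $M$ large makes $f_X$ as close to one in measure as we wish. We fix such $H$ and $M$.

(ii) *Random displacements.* Choose a real even trigonometric polynomial $v$ with $e^{-v^2}$ close to $\varphi$ in measure. Choose an integer $\kappa$ exceeding twice the modulus of every Fourier coefficient of $v$. For large $P$,
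$$
\psi(\theta)=\frac{\kappa\mathcal F_P(\theta)+v(\theta)}{\kappa P+v(0)}
$$
has nonnegative Fourier coefficients and satisfies $\psi(0)=1$. It is therefore the characteristic function of a bounded integer random variable.

Put $J=(\kappa P)^2$. For $\theta\ne0$ we have $\mathcal F_P(\theta)\to0$, and hence $(1-\psi^2)^J\to e^{-v^2}$ as $P\to\infty$. We fix a large $P$.

Let $d_{j,c}$, for $0\le j<J$ and $0\le c<B$, be independent with characteristic function $\psi$. For $0\le b<K=B^J$ with base-$B$ digits $b_j$, put $d_b=\sum_jd_{j,b_j}$. Factoring over the digits gives
$$
\Gamma_m(\theta):=\frac1K\,\mathbb E\Big|\sum_{b<K}e^{i\theta(bm-d_b)}\Big|^2=\prod_{j<J}\Big(1-\psi(\theta)^2+\psi(\theta)^2\mathcal F_B(B^jm\theta)\Big).
$$
Now $\mathcal F_B\to0$ in measure, and multiplication by a positive integer preserves Lebesgue measure on the circle. Hence $\Gamma_m\to(1-\psi^2)^J$ in measure as $B\to\infty$, uniformly in $m$. We fix $B$ so large that $\Gamma_mf_X$ is close to $\varphi$ in measure for every $m$.

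(iii) *The template.* Take $X$ independent of $(d_b)$. Concatenate the pieces $(X_{d_b+1},\dots,X_{d_b+m})$, $0\le b<K$, into a *segment* of length $\Lambda=Km$. A sequence $x$ of independent segments is an $m$-template.

Put $\bar g=g-\mathbb Eg(X_0)$. The Fourier sum of $\bar g$ over one segment equals
$$
\Big(\sum_{b<K}e^{i\theta(bm-d_b)}\Big)\sum_{j=1}^m\bar g(X_j)e^{i\theta j}+O(1),
$$
with an error bounded independently of $m$ and $\theta$. Now take a two-sided sequence of independent segments with a uniform phase, and apply $g$ to it. The spectral density of the result is the mean square of this Fourier sum divided by $Km$. It therefore equals
$$
\Gamma_m(\theta)f_X(\theta)+o(1), \tag{4.3}
$$
uniformly in $\theta$ as $m\to\infty$.

(iv) *The spectrum.* Apply Proposition 3.2 to $x$, with $r\ge K$ so that $\Lambda\le r^3$. Sample $Y$ using the decomposition in part (iii) of that proposition. If $Y$ comes from $(\Phi_x)_*\nu^\circ$, put $\tilde x=x$. Otherwise let $\tilde x$ be an independent copy of $x$. Then $\tilde x$ has the law of $x$, is independent of $n(Y)$, and satisfies $\mathbb E\operatorname{dist}(Y,\tilde x)=o(T)$.

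Glue cells along $Y$, and mark the $i$-th level by $\tilde x_i$. Place independent copies of this marked configuration on a uniformly shifted grid of mesh $HT$. The result is a $k$-Poisson spectrum.

Since $n(Y)$ is a multiple of $\Lambda$ and is independent of $\tilde x$, the marks form, under the Palm measure, a sequence of independent segments with uniform phase. The mark of $\varepsilon_0$ differs from its symbol with Palm probability $\mathbb E\operatorname{dist}(Y,\tilde x)/(HT)=o(1)$. Combining (4.1)–(4.3), we obtain
$$
\int\big(\sqrt f-\sqrt{\Gamma_mf_X}\big)^2d\theta=O(H^{-1/3})+o(1)\qquad(r\to\infty).
$$
As $H$ could be taken arbitrarily large, $f$ can be made arbitrarily close to $\varphi$ in measure. □

*Discussion.*—The infrared and bulk laws of Ref. [4] differ in status. The infrared law (2.4) follows from four correlation functions. The bulk law follows from no finite number of them, and the constant $1/4$ in (1.3) cannot be raised, however many are Poisson.

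The weight missing from (3.2) lies in atoms of $\mu$, where $S_L$ grows linearly in $L$ by (2.5). The order of operations therefore matters. If $S_L$ is averaged over a fixed frequency band away from zero before $L\to\infty$, then (2.5) and Section 4.1 show that the $1/2$ law returns as $k\to\infty$.

Our results do not contradict the billiard prediction or the numerics of Ref. [4]. They show that a proof of the pointwise law for a billiard needs more than Poisson correlations up to a fixed order. We have not determined whether order four is the smallest for which (1.3) holds.

## Appendix A. Proof of Proposition 3.2

Three ingredients have precedents. Matching power sums to make two words look alike through a random channel is familiar in trace reconstruction [19]. Lemma A.2 is a standard concentration argument for Markov chains, compare Marton [20]. Passing from approximate to exact $k$-wise independence by a small admixture follows an idea of Alon, Goldreich and Mansour [21].

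Below, constants depend only on $k$ and $(A,p,n)$. We write $\vartheta=p(A_+)\in(0,1)$ and $\nabla W(j)=W(j)-W(j-1)$.

### A.1. Signatures

Let $w$ be a large power of two. Define
$$
w_1=w,\qquad r_h=w_h^k,\qquad w_{h+1}=r_h^4\quad(1\le h\le k),\qquad r=r_k.
$$
Then $T=r^8$ is a fixed power of $w$. Choose an integer $D=D(k)$ with $w^D\ge T^{k+3}$.

An *$h$-pattern* prescribes $l\le k$ non-blank letters at offsets $0=e_1<\dots<e_l<kw_h$. It occurs in a word at position $j$ if the word has these letters at $j+e_1,\dots,j+e_l$.

The *signature* of a word $u\in A_+^r$ consists of its first and last $kw_k$ letters, together with all the numbers
$$
\sum_{ir_h<j\le(i+1)r_h}j^d\,\mathbf 1[\pi\text{ occurs in }u\text{ at }j].
$$
Here $1\le h\le k$, $\pi$ is an $h$-pattern, $0\le i<r/r_h$ and $0\le d<D$. The one-letter patterns with $d=0$ show that the signature determines $n(u)$.

There are $O(w_h^{k-1})$ $h$-patterns, and each of the numbers above is an integer in $[0,r^D]$. Therefore
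$$
\log\#\{\text{signatures}\}=O\Big(w_k+\sum_h\frac r{r_h}w_h^{k-1}\log r\Big)=O\Big(\frac{r\log w}w\Big)=o(r). \tag{A.1}
$$

Divide a sequence $\zeta\in A_+^{\mathbb N}$ into consecutive *blocks* of length $r$. Let $\beta_1,\dots,\beta_T$ be independent Bernoulli variables with mean $\vartheta$. Define $y(\zeta)\in A^T$ by placing a blank at $t$ if $\beta_t=0$, and the letter $\zeta_{\beta_1+\dots+\beta_t}$ otherwise. If $\zeta$ has independent letters with law $p_+$, then $y(\zeta)$ has the product law $p^T$.

**Lemma A.1.** *Suppose that $\zeta$ and $\zeta'$ agree in their first $2r^4$ letters, and that their corresponding blocks have equal signatures. If $G:A^T\to[-1,1]$ depends on at most $k$ letters, then*
$$
\mathbb E_\beta G(y(\zeta))-\mathbb E_\beta G(y(\zeta'))=O(T^{-k-3}).
$$

*Proof.* (i) For an $h$-pattern $\pi$, let $\Delta(j)$ be the difference of the indicators that $\pi$ occurs at $j$ in $\zeta$ and in $\zeta'$. Put $\Delta(j)=0$ for $j\le0$.

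A placement of $\pi$ that straddles two blocks involves only letters recorded in the signatures, so $\Delta(j)=0$ for such a placement. Equality of signatures therefore makes $\Delta$ orthogonal to all polynomials of degree less than $D$ on each interval $(ir_h,(i+1)r_h]$.

Restrict $\Delta$ to one such interval and take partial sums $D$ times. By orthogonality the support stays inside the interval, and each summation multiplies the supremum norm by at most $r_h$. Thus $\Delta=\nabla^D\Psi$ with $\|\Psi\|_\infty\le r_h^D$. For every finitely supported $W$, summation by parts gives
$$
\Big|\sum_jW(j)\Delta(j)\Big|\le r_h^D\,\|\nabla^DW\|_1. \tag{A.2}
$$

(ii) Let $\mathsf b_\tau$ be the binomial distribution with $\tau$ trials and success probability $\vartheta$. By unimodality, $\|\nabla\mathsf b_\tau\|_1=2\max\mathsf b_\tau=O(\tau^{-1/2})$. Writing $\mathsf b_\tau$ as a convolution of $d$ nearly equal binomial distributions, we get
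$$
\|\nabla^d\mathsf b_\tau\|_1=O(\tau^{-d/2}),\qquad 0\le d\le D. \tag{A.3}
$$

(iii) By inclusion–exclusion, it suffices to treat the event that given non-blank letters appear at positions $t_1<\dots<t_l$, with $l\le k$. There are fewer than $k$ differences $t_{i+1}-t_i$, so for some $h\le k$ none of them lies in $(w_h,w_{h+1}]$. Split the positions into clusters at the differences exceeding $w_{h+1}$.

Condition on all $\beta_t$ with $t$ in the convex hull of a cluster. We may assume that every $\beta_{t_i}=1$. The event now says that, for each cluster $c$, a certain $h$-pattern occurs at position $j_c$. Here $j_c$ is the sum of the $\beta_t$ up to and including the first position of the cluster. The variables $j_1,j_2-j_1,\dots$ are independent shifted binomials. The first has $t_1-1$ trials, and each of the others has at least $w_{h+1}$.

Replace $\zeta$ by $\zeta'$ one cluster at a time. If $t_1\le r^4$, the first replacement changes nothing, since that cluster reads only the first $2r^4$ letters.

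Any other replacement, in cluster $c$ say, changes the probability by $\sum_jW_-(j)W_+(j)\Delta(j)$. Here $W_-(j)$ is the probability that $j_c=j$ and that the earlier patterns occur. The factor $W_+(j)$ is the probability that the later patterns occur when $j_c=j$.

The function $W_-$ is a binomial distribution with at least $w_{h+1}$ trials, convolved with a finitely supported measure of mass at most one. The function $W_+$ is either identically one, or the convolution of such a binomial distribution, reflected, with a function bounded by one. We use these formulas to define both functions on all of $\mathbb Z$. By (A.3), both $\|\nabla^dW_-\|_1$ and $\|\nabla^dW_+\|_\infty$ are $O(w_{h+1}^{-d/2})$.

The Leibniz rule now gives $\|\nabla^D(W_-W_+)\|_1=O(r_h^{-2D})$. By (A.2), the change in probability is $O(r_h^{-D})=O(T^{-k-3})$. □

### A.2. Approximation within a set of words

**Lemma A.2.** *For every nonempty $\mathcal C\subset A_+^r$,*
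$$
\mathbb E\min_{u\in\mathcal C}\operatorname{dist}(u,X)\le C\sqrt{r\log\big(M/p_+^r(\mathcal C)\big)}.
$$

*Proof.* Denote the minimum by $Z$. It is a function of $X_1,\dots,X_{Mr}$ that changes by at most one when one symbol is changed.

Two copies of a finite irreducible aperiodic chain, started from any two states, can be coupled so that the expected number of disagreements is bounded. Hence the martingale $\mathbb E[Z\mid X_1,\dots,X_i]$ has bounded increments. Azuma's inequality gives $\mathbb P(Z=0)\le\exp(-c(\mathbb EZ)^2/r)$.

On the other hand, $X_1,X_2,\dots$ begins with $\hat u$ with probability $p_+^r(u)/\bar n$, where $\bar n\le M$ is the mean weight under $p_+$. These events are disjoint, so $\mathbb P(Z=0)\ge p_+^r(\mathcal C)/M$. Comparing the two bounds proves the lemma. □

### A.3. Construction of the laws $\nu_x$

*Replacement of blocks.*—Call a block *active* if its positions lie in $(2r^4,\vartheta T-2r^7]$. Given $\zeta$ and $x$, define $\zeta'$ as follows. For each active block $u$, let $i$ be the total weight of the letters before it. Replace $u$ by the word $u'$ of the same signature that minimises $\operatorname{dist}(u',(x_{i+1},x_{i+2},\dots))$, breaking ties lexicographically. Signatures determine weights, so the replacements do not change the offsets $i$.

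If the first $T-r^7$ letters of $y\in A^T$ include at least $\vartheta T-2r^7$ non-blank letters, let $\Phi_x(y)$ be the result of applying this replacement to the non-blank subsequence of $y$, with the blanks left in place. Otherwise put $\Phi_x(y)=y$. By Hoeffding's inequality, the second case has $p^T$-probability at most $e^{-2r^6}$. The map $\Phi_x$ preserves weight, and it neither reads nor changes the last $r^7$ letters.

Choose a real orthonormal basis of $L^2(p)$ containing the constant one. Let $\chi_\alpha$ run over the products of basis functions of distinct coordinates with at most $k$ nonconstant factors, where $\chi_0=1$. These functions are orthonormal and uniformly bounded, and there are $O(T^k)$ of them. They span all functions that depend on at most $k$ letters.

From now on, $y$ has law $p^T$. Averaging Lemma A.1 over $\zeta$ gives, uniformly in $x$,
$$
\mathbb E\,\chi_\alpha(\Phi_x(y))=\delta_{\alpha0}+O(T^{-k-3}). \tag{A.4}
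$$

*Locking the weight.*—Put
$$
\rho(y)=\Lambda\,\mathbf 1[\Lambda\mid n(y)]=\sum_{j=0}^{\Lambda-1}e^{2\pi ijn(y)/\Lambda}.
$$
Weights zero and one both have positive probability. Hence, for a single letter, $|\mathbb Ee^{2\pi ijn(y_t)/\Lambda}|\le1-c/\Lambda^2$ when $0<j<\Lambda$. Suppose that $G$ does not depend on some $r^7/2$ of the letters. Averaging over these letters and using $\Lambda\le r^3$, we obtain
$$
\mathbb E[\rho G]=\mathbb EG+O\big(e^{-cr}\|G\|_\infty\big). \tag{A.5}
$$
This applies to $G=\chi_\alpha\circ\Phi_x$ and to $G=\chi_\alpha\chi_{\alpha'}$.

*Exact correction.*—Let $\nu^\circ=(1-1/T)\rho\,p^T$. We seek $\nu_x$ in the form
$$
\nu_x=(\Phi_x)_*\nu^\circ+\frac1T\Big(1+\sum_{\alpha'}a_{\alpha'}\chi_{\alpha'}\Big)\rho\,p^T. \tag{A.6}
$$
The conditions $\int\chi_\alpha\,d\nu_x=\delta_{\alpha0}$ form the linear system
$$
\sum_{\alpha'}\mathbb E[\rho\chi_\alpha\chi_{\alpha'}]\,a_{\alpha'}=T\delta_{\alpha0}-(T-1)\,\mathbb E[\rho\cdot(\chi_\alpha\circ\Phi_x)]-\mathbb E[\rho\chi_\alpha].
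$$
By (A.4) and (A.5), the right side is $O(T^{-k-2})$. The matrix differs from the identity by $O(T^ke^{-cr})=o(1)$ in the $\ell^\infty$ operator norm. Thus the system has a solution with $\max|a_{\alpha'}|=O(T^{-k-2})$, and the bracket in (A.6) equals $1+O(T^{-2})>0$ everywhere.

It follows that $\nu_x$ is a probability law with properties (i), (ii) and (iii).

*Distance to the template.*—Let $x$ be an $m$-template independent of $y$. The second term of (A.6) contributes $O(1)$ to $\mathbb E\operatorname{dist}(Y,x)$. In the first term, the last $r^7$ letters contribute at most $Mr^7$. The rest of the distance does not depend on those letters, so (A.5) lets us drop the factor $\rho$ at a cost of $o(1)$.

Under $p^T$, the exceptional case in the definition of $\Phi_x$ and the letters outside the active blocks contribute $O(r^7)$ in expectation. It remains to bound the cost of the active blocks of $\zeta$.

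An active block with offset $i$ is compared with a part of the window $(x_{i+1},\dots,x_{i+Mr})$. Consecutive offsets differ by at least $r$, so each boundary between pieces of $x$ meets $O(1)$ windows. There are $O(T/m)$ relevant boundaries. The windows that meet a boundary therefore cost $O(Tr/m)=O(T/r)$ in total.

Given $\zeta$, every other window has the law of $(X_1,\dots,X_{Mr})$. Apply Lemma A.2 to the set $\mathcal C$ of words with the signature of the block. The mean of $\log(1/p_+^r(\mathcal C))$ is the entropy of the signature, which is $o(r)$ by (A.1). By Jensen's inequality, each of the at most $T/r$ blocks costs $o(r)$ on average.

The total is $o(T)$, uniformly in $\Lambda$ and in the template. This proves (iv). □
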